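# Pairwise Round Complexity and the Limits of Empirical Variance Guided Algorithms for the Thresholding Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the round complexity of the fixed-budget thresholding bandit problem depends on the gaps, variances and high order moments of the arms. The empirical variance guided algorithms of Zhong, Huang and Liu (2017) attain the complexity $H_{\rm EVT}=\sum_k(\sigma_k^2\Delta_k^{-2}+\Delta_k^{-1})$. We show that it can be improved by an unbounded factor. The right complexity $H_\star$ involves pairs of arms: the cost of an arm depends on how long an arm with the parameters of another can imitate it. We prove matching upper and lower bounds for each list of arm parameters. These bounds also settle the case of bounded high order moments, which Zhong et al. left open. An algorithm that knows no variance, range or moment bound attains $H_\star$ within a factor $\log K$, and this factor is necessary. For index policies, the framework of Zhong et al., the best possible factor is $\Theta(\sqrt K)$ if the index may depend on the budget and $\Theta(K)$ if it may not.

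## 1 Introduction

The thresholding bandit problem (Locatelli et al., 2016) is a basic model of adaptive testing. A player has $K$ arms with unknown reward distributions, a threshold $b$, and a budget of $n$ pulls (rounds). At the end the player must report which arms have mean above $b$. The round complexity is the budget needed to answer correctly with probability $1-\epsilon$.

For rewards in $[0,1]$, Zhong et al. (2017) showed that empirical variances reduce the round complexity to $O(H_{\rm EVT}\log(nK/\epsilon))$, where
$$H_{\rm EVT}=\sum_{k=1}^K\Big(\frac{\sigma_k^2}{\Delta_k^2}+\frac1{\Delta_k}\Big).$$
Here $\sigma_k^2$ is the variance of arm $k$, and $\Delta_k$ is the distance from its mean to $b$. Their work leaves three questions.

- Their lower bound uses Bernoulli arms with means in $[1/4,3/4]$, for which the terms $1/\Delta_k$ play no role. What is the complexity when variances are small?
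- What is the lower bound when the arms have bounded high order moments? They pose this as future work.
- Their algorithms pull the arm with the smallest index, computed from that arm's own rewards. How much could a better index achieve?

This paper answers all three. Let $Y_k$ be a reward of arm $k$ minus $b$, and let $s_k^2=\mathbb EY_k^2=\sigma_k^2+\Delta_k^2$. Define the *tail parameter*
$$\kappa_k=\min\big\{\kappa\ge1:\ \mathbb E[Y_k^2\,\mathbf 1(Y_k^2\le\kappa s_k^2)]\ge s_k^2/2\big\}.$$
It is large when most of the second moment comes from rare outcomes. It is at most $2\,\mathbb EY_k^4/s_k^4$, hence at most $6$ for a Gaussian arm. Our complexity is
$$H_\star=\sum_{k=1}^K\psi_k,\qquad \psi_k=\max\left\{\frac{s_k^2}{\Delta_k^2},\ \max_{j\in[K]}\min\Big\{\frac{s_j^2}{\Delta_j^2},\ \frac{s_j^2}{\Delta_k^2},\ \kappa_j\Big\}\right\}.\tag{1}$$
Table 1 summarizes the results.

**Table 1.** Rounds needed for confidence $1-\epsilon$, with $\epsilon\le1/(4K)$. The second row holds for each list of arm parameters with $\sigma_k\ge\Delta_k$. The last three rows give the best multiple of $H_\star$ that can be guaranteed on all instances at once.

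| Algorithm | Round complexity |
|---|---|
| EVT and EVT$_{pf}$ (Zhong et al., 2017) | $O(H_{\rm EVT}\log(nK/\epsilon))$ |
| Best algorithm that knows the list [Theorem 3] | $\Theta(H_\star\log(1/\epsilon))$ |
| Best algorithm [Theorems 2 and 5] | $\Theta(\log K\cdot H_\star\log(1/\epsilon))$ |
| Best index policy [Theorem 5] | $\Theta(\sqrt K\cdot H_\star\log(1/\epsilon))$ |
| Best index policy with index independent of $n$ [Theorem 5] | $\Theta(K\cdot H_\star\log(1/\epsilon))$ |

The main contributions are the following.

- We identify $H_\star$ by matching bounds, and attain it within a factor $\log K$ without any knowledge of the distributions. For rewards in $[0,1]$ it never exceeds $H_{\rm EVT}$, and it can be arbitrarily smaller.
- Under a $p$-th moment bound, $2<p\le\infty$, we determine both the complexity and the best bound that is a sum of one-arm terms. For $p=\infty$ the latter is $H_{\rm EVT}$. So a substantial improvement has to couple the arms, as (1) does.
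- We show that every index policy loses a polynomial factor in $K$, and we find the optimal factor.

**Notations and definitions.**

- $K\ge2$, $[K]=\{1,\dots,K\}$ and $0<\epsilon<1/4$. Logarithms are natural.
- Arm $k$ has distribution $\nu_k$ with finite variance and mean $\mu_k\ne b$. All rewards are independent.
- $T_k$ is the total number of pulls of arm $k$.
- An algorithm is *$\epsilon$-correct* on an instance if it outputs $\{k:\mu_k\ge b\}$ with probability at least $1-\epsilon$.
- $\psi_{(1)}\ge\dots\ge\psi_{(K)}\ge1$ are the sorted values of $\psi_k$, and $\omega_K=\sum_{m=1}^K1/m$.
- $L$ is the smallest odd integer with $L\ge8\log(3K^2/\epsilon)$, and $\ell=\log(1/(4\epsilon))$. For $\epsilon\le1/(4K)$ both are $\Theta(\log(1/\epsilon))$.

**Organization.** Section 2 reviews related work. Section 3 states the algorithm and the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the supplementary material.

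## 2 Related Works

Complexities of the form $H_{\rm EVT}$ go back to Gabillon et al. (2011). Variance estimates were brought to thresholding by Zhong et al. (2017) and Mukherjee et al. (2017). For best arm identification with fixed confidence, Lu et al. (2021) proved that $\sum_k(\sigma_k^2\Delta_k^{-2}+\Delta_k^{-1})$ is necessary for every list of small gaps and variances, and sufficient up to doubly logarithmic terms. Balagopalan et al. (2026) transferred their upper bound to the fixed-budget setting, where unequal variances were also studied by Lalitha et al. (2023). We can go below this complexity because a fixed-budget algorithm need not certify its answer. Katz-Samuels and Jamieson (2020) exploit the same distinction in another problem.

For unbounded rewards, Bubeck et al. (2013) and Agrawal et al. (2020) assume a known moment bound, and Lattimore (2017) assumes a known kurtosis bound. Kagrecha et al. (2020) study fixed-budget identification without such knowledge. For regret, adaptation to an unknown range or unknown moments is treated by Hadiji and Stoltz (2023), Genalti and Metelli (2026), and Do and Nguyen (2026). We are not aware of a pairwise complexity like (1) in this literature.

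Ouhamma et al. (2021) analyze a broad class of index policies for sub-Gaussian thresholding, where these policies are within a constant factor of the non-adaptive oracle. Gore and Kalyanakrishnan (2026) show by a composition argument that purely local indices cannot have optimal regret. Theorem 5 is a limitation of the same kind for thresholding.

Our tools are classical. We use the median of means (Nemirovsky and Yudin, 1983) and the successive rejects scheme (Audibert et al., 2010; Chen et al., 2014). Ranking arms by the empirical gap minus a confidence width appears in Gabillon et al. (2011) and Mukherjee et al. (2017). Moving a mean by a rare outlier is the idea of Bahadur and Savage (1956). The harmonic sum in our $\log K$ lower bound is in the spirit of Carpentier and Locatelli (2016).

## 3 Algorithms and Results

We first describe the framework that contains the earlier algorithms. An *index policy* is given by a function $\phi$ from finite reward sequences to $[-\infty,\infty]$. In each round it pulls the arm whose own past rewards have the smallest value of $\phi$. Ties go to the smallest label. (Some fixed rule is needed, since a constant index with free tie-breaking could simulate any algorithm.) The final answer may be any function of all the data.

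The function $\phi$ may depend on $b$, $K$, $\epsilon$ and $n$. We call the policy *horizon-free* if $\phi$ does not depend on $n$. For an arm with $T\ge2$ rewards, empirical gap $\hat\Delta$ and empirical variance $\hat\sigma^2$, Zhong et al. use the indices
$$(\text{EVT})\quad \frac{\hat\Delta}{a/T+\hat\sigma\sqrt{a/T}},\qquad\qquad(\text{EVT}_{pf})\quad\sqrt T\Big(\sqrt{\hat\sigma^2+\hat\Delta}-\hat\sigma\Big).$$
Their two initial pulls of each arm correspond to the index $-\infty$ for $T<2$. We quote their guarantee for comparison only.

**Theorem 1** (Zhong et al., 2017, Theorems 2 and 5, without pending rewards). *For rewards in $[0,1]$, EVT with $a=n/H_{\rm EVT}$ and EVT$_{pf}$ are $\epsilon$-correct if $n\ge CH_{\rm EVT}\log(nK/\epsilon)$, where $C$ is a constant.*

### 3.1 Empirical Variance Guided Elimination (EVE)

For an integer $t\ge1$, split the first $Lt$ samples of $Y_k$ into $L$ blocks of size $t$. Let $\hat y_k(t)$ be the median of the block averages of $Y_k$. Let $\hat s_k(t)^2$ be the median of the block averages of $Y_k^2$. The score of arm $k$ is
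$$Z_k(t)=|\hat y_k(t)|-\frac{4\hat s_k(t)}{\sqrt t}.$$
This score has no range term, so it is not a valid confidence bound. We use it only to compare arms that have the same number of rewards.

> **Algorithm 1: EVE**
>
> **Require:** $b$, $\epsilon$, and a schedule of integers $t_1\ge\dots\ge t_K\ge1$.
>
> 1. Make all arms active.
> 2. **For** $m=K,K-1,\dots,1$:
>    - Pull each of the $m$ active arms until it has $Lt_m$ rewards.
>    - Deactivate the active arm $j$ with the largest $Z_j(t_m)$, taking the largest label in a tie.
>    - Declare $j$ above the threshold if and only if $\hat y_j(t_m)\ge0$.

The algorithm makes exactly $L\sum_mt_m$ pulls.

**Theorem 2.** *EVE is $\epsilon$-correct on every instance with $t_m>144\,\psi_{(m)}$ for all $m$. In particular, the schedule $t_m=\lfloor n/(L\omega_Km)\rfloor$ uses at most $n$ pulls and is $\epsilon$-correct whenever*
$$n\ge145\,L\,\omega_K\,H_\star.$$

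We make three observations.

- If the rewards and $b$ lie in $[0,1]$, then $\kappa_j\le s_j^{-2}$, so the inner minimum in (1) is at most $1/\Delta_k$. Also $s_k^2/\Delta_k^2\le\sigma_k^2/\Delta_k^2+1/\Delta_k$. Hence $H_\star\le H_{\rm EVT}$.
- The inner minimum measures how long an arm with the parameters of $j$ can imitate arm $k$ from the other side of $b$. An outlier of probability $q$ stays unseen for about $1/q$ pulls. To move the mean by $\Delta_j+\Delta_k$, it needs a second moment of about $(\Delta_j+\Delta_k)^2/q$ and a tail parameter of about $1/q$.
- The term $1/\Delta_k$ in $H_{\rm EVT}$ pays for the best imitator that could exist. EVE pays only for parameters that occur in the instance, although it does not know them.

### 3.2 A Matching Lower Bound for Every Profile

A *profile* $P$ is a list of $K$ entries $(\Delta_k,s_k,\kappa_k)$ with $0<\Delta_k\le s_k$ and $\kappa_k\ge1$. Formula (1) defines $\psi_k(P)$ and $H_\star(P)$. A distribution *fits* an entry $(\Delta,s,\kappa)$ if its gap is at least $\Delta$, its second moment about $b$ is at most $s^2$, and its tail parameter is at most $\kappa$.

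Let $\mathcal D(P)$ contain the $K$-armed instances whose arms can be assigned to entries they fit, with each entry used at most twice. Every such instance has $H_\star\le2H_\star(P)$. Let $n^*(P,\epsilon)$ be the least budget with which some algorithm, knowing $P$, is $\epsilon$-correct on all of $\mathcal D(P)$.

**Theorem 3.** *For every profile with $s_k^2\ge2\Delta_k^2$ (that is, $\sigma_k\ge\Delta_k$) for all $k$,*
$$\tfrac1{40}\,\ell\,H_\star(P)\ \le\ n^*(P,\epsilon)\ \le\ 290\,L\,H_\star(P).$$
*For an arbitrary profile the same holds with $H_\star(P)-20K$ in place of $H_\star(P)$ on the left.*

*The lower bound uses one base instance and at most $K$ modifications of it, each in a single arm. In these instances, an arm assigned to entry $j$ has gap exactly $\Delta_j$, second moment exactly $s_j^2$ about $b$, and rewards within $\sqrt{\kappa_j}\,s_j$ of $b$.*

On these instances $H_{\rm EVT}$, like every sum of nonnegative one-arm terms, is at most twice its value at the base instance. A guarantee much better than $H_\star$ would therefore have to jump when a single arm takes on the parameters of another.

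### 3.3 Bounded High Order Moments

Fix $p\in(2,\infty]$, and let $\mathcal M_p$ be the set of instances with $\|Y_k\|_p\le1$ for all $k$. Put $\theta=2p/(p-2)$. Let $H_{\star,p}$ be given by (1) with $\kappa_j$ replaced by $s_j^{-\theta}$, so that it depends only on gaps and variances. Also define
$$H_p=\sum_{k=1}^K\Big(\frac{\sigma_k^2}{\Delta_k^2}+\Delta_k^{-p/(p-1)}\Big).$$
For $p=\infty$ we have $\theta=2$ and $H_\infty=H_{\rm EVT}$. Up to rescaling by $2$, $\mathcal M_\infty$ is the model with rewards in $[0,1]$ and $b=1/2$.

**Theorem 4.** *Let $p\in(2,\infty]$.*

1. *Let $\epsilon\le1/(4K)$, and fix $K$ pairs $(\Delta_k,\sigma_k)$ with $\sigma_k\ge\Delta_k$ and $s_k\le1$. Consider the instances in $\mathcal M_p$ whose gaps and variances come from this list, with each pair used at most twice. The least budget for $\epsilon$-correctness on all of them is $\Theta_p(H_{\star,p}\log(1/\epsilon))$.*
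2. *There is an algorithm, knowing only $p,b,n,\epsilon$, that is $\epsilon$-correct on every instance in $\mathcal M_p$ with*
$$n\ge C_p\min\{H_p,\ H_\star\log K\}\log(K/\epsilon).$$
3. *Let $f\ge0$ be a finite function. Suppose that for all $K,n,\epsilon$ some algorithm is $\epsilon$-correct on every instance in $\mathcal M_p$ with $n\ge\log(nK/\epsilon)\sum_kf(\Delta_k,\sigma_k)$. Then, whenever $\sigma^2+\Delta^2\le1$,*
$$f(\Delta,\sigma)\ge\tfrac1{80}\big(\sigma^2\Delta^{-2}+\Delta^{-p/(p-1)}\big)-\tfrac12 .$$

Part 1 answers the question of Zhong et al. on high order moments. Part 2 with $p=\infty$ gives a bound that is never worse than Theorem 1, up to a constant. Part 3 identifies the sense in which $H_{\rm EVT}$ is optimal: it is the best sum of one-arm terms.

### 3.4 The Price of Unknown Parameters and of Index Policies

Fix $K$ and $\epsilon$, and consider rewards in $[0,1]$ with $b=1/2$. A family of algorithms, one for each budget $n$, has *overhead* $\rho$ if it is $\epsilon$-correct on every instance with $n\ge\rho\,\ell\,H_\star$.

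**Theorem 5.** *The overhead satisfies*

1. *$\rho\ge(\log K)/32$ for every family of algorithms;*
2. *$\rho\ge(\sqrt K-1)/32$ for every family of index policies;*
3. *$\rho\ge(K-2)/64$ for every horizon-free index policy.*

*For $\epsilon\le1/(4K)$, each bound is attained within its class up to a universal constant.*

The index may use all empirical moments of an arm, or any other statistic of its rewards. So in the worst case relative to $H_\star$, no redesign of EVT$_{pf}$ within the framework beats round-robin sampling by more than a constant. Not knowing $n$ is harmless by itself: restarting EVE with doubling budgets gives an anytime algorithm with overhead $O(\log K)$.

EVE needs one input that EVT$_{pf}$ does not, namely $\epsilon$. Setting $\epsilon=1/n$ removes this input and gives error at most $1/n$ once $n\ge CH_\star\log K\log n$. One cannot have all confidence levels at once, for the same reason as in mean estimation (Devroye et al., 2016; see also Kagrecha et al., 2020).

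**Proposition 1.** *Fix $K$ and $\rho<\infty$, with rewards in $[0,1]$ and $b=1/2$. No family of algorithms that is independent of $\epsilon$ is $\epsilon$-correct for all instances, $n$ and $\epsilon$ with $n\ge\rho H_\star\log(nK/\epsilon)$.*

## 4 Examples

In both examples the rewards lie in $[0,1]$ and $b=1/2$.

### 4.1 One Arm Changes the Cost of All Arms

Let arms $2,\dots,K$ have arbitrary distributions with $\sigma_k=\Delta_k=\gamma\le1/(2K)$. Consider two choices for arm 1.

- Arm 1 is Bernoulli with gap $1/(2\sqrt K)$. Then $s_1^2/\Delta_1^2=K$ and $\kappa_1=1$, so $H_\star=3K-2$.
- Arm 1 equals $0$ with probability $1/K$ and $1/2$ otherwise. Then $s_1^2/\Delta_1^2=\kappa_1=K$ and $s_1^2/\gamma^2\ge K$, so $H_\star=K^2$.

In both cases $\sum_ks_k^2/\Delta_k^2=3K-2$ and $H_{\rm EVT}=\Theta(K/\gamma)$. Neither sum detects that the two complexities differ by a factor of order $K$. As $\gamma\to0$, $H_{\rm EVT}$ diverges while $H_\star$ does not change.

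### 4.2 The Loss of EVT Is Not Caused by Its Analysis

Let $K=2$, let arm 1 be the constant $1/2+x$, and let arm 2 be Bernoulli$(1/4)$. Then $H_\star=5$ for every $x\in(0,1/2]$.

With probability $1/16$, the first two rewards of arm 2 equal $1$. Its EVT index is then $1/a$ and its EVT$_{pf}$ index is $1$. After $T$ pulls, the corresponding indices of arm 1 are $xT/a$ and $\sqrt{xT}$. If $n<1/x$, arm 2 is never pulled again and is misclassified. So both algorithms err with probability at least $1/16$ for all $4\le n<1/x$, whatever the value of $a$. EVE is $\epsilon$-correct with $O(\log(1/\epsilon))$ pulls.

## 5 Conclusion and Future Work

This paper shows that $H_{\rm EVT}$ is the best sum of one-arm terms, but that the round complexity of fixed-budget thresholding is the smaller pairwise quantity $H_\star$. Not knowing the arm parameters costs a factor $\Theta(\log K)$. Restricting to index policies raises this factor to $\Theta(\sqrt K)$, or to $\Theta(K)$ for horizon-free ones.

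Our bounds match for $\epsilon\le1/(4K)$. For larger $\epsilon$ they differ by the ratio of $\log(K/\epsilon)$ to $\log(1/(4\epsilon))$. Future work includes closing this gap, treating randomized indices, and finding the analogue of $H_\star$ for best arm identification.

## Supplementary Material

We first prove the upper bound, then Theorems 3 and 4, and finally Theorem 5 and Proposition 1. The rewards of each arm are regarded as drawn in advance.

### Upper bound: Theorem 2

**Lemma 6.** *Fix a set of at most $K$ block sizes. With probability at least $1-\epsilon$, for every arm $k$ and every size $t$ in the set,*
$$|\hat y_k(t)-\mathbb EY_k|\le\frac{2s_k}{\sqrt t},\qquad \hat s_k(t)\le2s_k,\qquad\text{and}\qquad \hat s_k(t)\ge\frac{s_k}2\ \text{ if }t\ge32\kappa_k.\tag{2}$$

*Proof.* Consider a single block. The first inequality fails for its average with probability at most $1/4$, by Chebyshev's inequality. The same holds for the second, by Markov's inequality.

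For the third, let $V=Y_k^2\mathbf 1(Y_k^2\le\kappa_ks_k^2)$ and $v=\mathbb EV\ge s_k^2/2$. Then $\operatorname{Var}V\le\kappa_ks_k^2v$. The block average of $V$ is below $v/2$ with probability at most
$$\frac{4\kappa_ks_k^2}{tv}\le\frac{8\kappa_k}t\le\frac14.$$
Otherwise the block average of $Y_k^2$ is at least $s_k^2/4$.

A median violates one of these inequalities only if at least half of the $L$ independent blocks do. By Hoeffding's inequality this has probability at most $e^{-L/8}$. The union bound gives $3K^2e^{-L/8}\le\epsilon$. ∎

The next lemma is the key step. Every arm whose score is at most that of a misclassified arm is itself costly.

**Lemma 7.** *Suppose (2) holds at size $t$ for all arms, and $\hat y_j(t)$ puts arm $j$ on the wrong side of $b$. Then every arm $k$ with $Z_k(t)\le Z_j(t)$, including $k=j$, has $\psi_k\ge t/144$.*

*Proof.* We drop the argument $t$. Since $j$ is misclassified,
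$$|\hat y_j|+\Delta_j=|\hat y_j-\mathbb EY_j|\le2s_j/\sqrt t.\tag{3}$$
By (2),
$$\Delta_k\le|\hat y_k|+\frac{2s_k}{\sqrt t}\le Z_k+\frac{10s_k}{\sqrt t}\le Z_j+\frac{10s_k}{\sqrt t}.\tag{4}$$

Suppose $t\ge32\kappa_j$. Then $\hat s_j\ge s_j/2$, so (3) gives $Z_j\le0$. By (4), $\psi_k\ge s_k^2/\Delta_k^2\ge t/100$.

Suppose $t<32\kappa_j$. By (3), $Z_j\le2s_j/\sqrt t$, so (4) gives $\Delta_k\le12\max\{s_j,s_k\}/\sqrt t$. If $s_k\ge s_j$, then $\psi_k\ge s_k^2/\Delta_k^2\ge t/144$. If $s_k<s_j$, then
$$\frac{s_j^2}{\Delta_j^2}\ge\frac t4,\qquad\frac{s_j^2}{\Delta_k^2}\ge\frac t{144},\qquad\kappa_j>\frac t{32},$$
where the first inequality comes from (3). Again $\psi_k\ge t/144$. ∎

**Proof of Theorem 2.** Work on the event of Lemma 6 for the sizes $t_1,\dots,t_K$. Suppose the arm deactivated at stage $m$ is misclassified. It has the largest score, so Lemma 7 applies to all $m$ active arms. Hence $\psi_{(m)}\ge t_m/144$, contrary to the assumption.

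The stated schedule has $L\sum_mt_m\le n$. Since $1\le\psi_{(m)}\le H_\star/m$, the condition on $n$ gives $t_m>145\psi_{(m)}-1\ge144\psi_{(m)}$. ∎

### Profiles: Theorem 3

**Lemma 8.** *Let $\nu$ and $\nu'$ differ only in arm $k$, which lies on opposite sides of $b$ in the two instances. If an algorithm is $\epsilon$-correct on both, then $\mathbb E_\nu[T_k]\,\mathrm{KL}(\nu_k,\nu_k')\ge\ell$. If moreover $\nu_k'=(1-q)\nu_k+qR$ for a distribution $R$ and $0<q\le1/2$, then $\mathbb E_\nu[T_k]\ge\ell/(2q)$.*

*Proof.* We use two standard facts (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). The divergence between the laws of the two runs is $D=\mathbb E_\nu[T_k]\,\mathrm{KL}(\nu_k,\nu_k')$. Every event $A$ satisfies $\mathbb P_\nu(A)+\mathbb P_{\nu'}(A^c)\ge\frac12e^{-D}$.

Let $A$ be the event that the output is wrong for $\nu$. Then $2\epsilon\ge\frac12e^{-D}$, so $D\ge\ell$. For the mixture, $\mathrm{KL}(\nu_k,\nu_k')\le-\log(1-q)\le2q$. ∎

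**Proof of Theorem 3.**

**Step 1: The upper bound.** Let $\nu\in\mathcal D(P)$, with arm $k$ assigned to entry $\pi(k)$. Formula (1) is nondecreasing in every $s_j$ and $\kappa_j$ and nonincreasing in every $\Delta_j$. Hence $\psi_k(\nu)\le\psi_{\pi(k)}(P)$. Any $m$ arms use at least $\lceil m/2\rceil$ entries, so $\psi_{(m)}(\nu)\le\psi_{(\lceil m/2\rceil)}(P)$.

Apply Theorem 2 with $t_m=\lfloor144\,\psi_{(\lceil m/2\rceil)}(P)\rfloor+1$. This schedule has $\sum_mt_m\le290H_\star(P)$.

**Step 2: The base instance.** From now on all parameters are those of $P$. In the instance $\nu$, let $Y_k$ take the values $\pm s_k$ with mean $\Delta_k$. Consider an algorithm that is $\epsilon$-correct on $\nu$ and on the modifications below. We show that
$$\mathbb E_\nu[T_k]\ge\ell\psi_k/40\tag{5}$$
for every $k$, except possibly when both $s_k^2<2\Delta_k^2$ and $\psi_k\le10s_k^2/\Delta_k^2$.

**Step 3: Arms with $\psi_k\le10s_k^2/\Delta_k^2$ and $s_k^2\ge2\Delta_k^2$.** Replace $Y_k$ by $-Y_k$. With $x=\Delta_k/s_k$, so that $x^2\le1/2$, the divergence is
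$$x\log\frac{1+x}{1-x}\le\frac{2x^2}{1-x^2}\le4x^2\le\frac{40}{\psi_k}.$$
Lemma 8 gives (5).

**Step 4: Arms with $\psi_k>10s_k^2/\Delta_k^2$.** By (1) there is an entry $j$ with
$$s_j^2\ge\psi_k\max\{\Delta_j^2,\Delta_k^2\},\qquad\kappa_j\ge\psi_k.$$
In particular $s_j^2>10s_k^2$. Set
$$q=\frac5{\psi_k}<\frac12,\qquad \alpha=\frac{\Delta_j+(1-q)\Delta_k}q,\qquad M=\sqrt{\frac{s_j^2-(1-q)s_k^2}q}.$$
Then $(q\alpha)^2\le4s_j^2/\psi_k=0.8\,qs_j^2$, while $(qM)^2\ge0.9\,qs_j^2$. So $\alpha\le M$, and there is a distribution $R$ on $\{b-M,b+M\}$ with mean $b-\alpha$.

The mixture $\nu_k'=(1-q)\nu_k+qR$ has mean $b-\Delta_j$ and second moment $s_j^2$ about $b$. Its support is within $\sqrt{\kappa_j}\,s_j$ of $b$, because $s_k\le s_j$ and $M^2\le s_j^2/q\le\kappa_js_j^2$. Hence it fits entry $j$. Replacing $\nu_k$ by $\nu_k'$ gives an instance of $\mathcal D(P)$ that uses entry $j$ twice. Lemma 8 gives $\mathbb E_\nu[T_k]\ge\ell\psi_k/10$, which implies (5).

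**Step 5: Summation.** Sum (5) over $k$ and use $\sum_kT_k\le n$. There are no exceptional arms if $s_k^2\ge2\Delta_k^2$ for all $k$. In general each exceptional arm has $\psi_k<20$, so together they contribute at most $20K$ to $H_\star(P)$. ∎

### High order moments: Theorem 4

Let $c_p=2^{2/(p-2)}$ and $c_\infty=1$. Every arm of an instance in $\mathcal M_p$ satisfies
$$\kappa_k\le c_ps_k^{-\theta}.\tag{6}$$
This is immediate for $p=\infty$. For finite $p$ we have $\mathbb E[Y^2\mathbf 1(Y^2>\kappa s^2)]\le(\kappa s^2)^{-(p-2)/2}$, and the right side equals $s^2/2$ at $\kappa=c_ps^{-\theta}$.

Conversely, suppose $\mathbb EY^2=s^2$ and $|Y|\le\sqrt\kappa\,s$ with $\kappa=s^{-\theta}$. Then $\mathbb E|Y|^p\le(\kappa s^2)^{(p-2)/2}s^2=1$ for finite $p$, and $|Y|\le1$ for $p=\infty$. So for a profile with $\kappa_k=s_k^{-\theta}$, the lower bound instances of Theorem 3 lie in $\mathcal M_p$.

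**Proof of part 1.** Apply the lower bound of Theorem 3 with $\kappa_k=s_k^{-\theta}$. Apply its upper bound with $\kappa_k=c_ps_k^{-\theta}$, which is allowed by (6). The two values of $H_\star$ differ by a factor of at most $c_p$. ∎

**Proof of part 2.** Give half of the budget to EVE and half to the following test. Both use confidence parameter $\epsilon/2$, with $L$ defined accordingly. A procedure whose smallest block size would be zero is skipped.

Let $t_0=\lfloor n/(4KL)\rfloor$ and $w(t)=(32c_p/t)^{1/\theta}$. For each arm in turn, try the sizes $t=2^it_0$ for $i=0,\dots,\lceil\log_2K\rceil$, reusing earlier rewards. There are at most $K$ such sizes. Stop and *certify* the sign of $\hat y_k(t)$ as soon as
$$|\hat y_k(t)|>2\max\{2\hat s_k(t),w(t)\}/\sqrt t.$$
If all arms are certified within $n/2$ pulls, output these signs. Otherwise output the answer of EVE.

Work on the event of Lemma 6 for the test. If $t\ge32\kappa_k$, then $s_k\le2\hat s_k(t)$. If $t<32\kappa_k$, then $s_k<w(t)$ by (6). So a certified arm has $|\hat y_k(t)|>2s_k/\sqrt t$, and its sign is correct. Together with Theorem 2, this proves the bound with $H_\star\log K$.

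By (2), arm $k$ passes the test at size $t$ if $\Delta_k>(10s_k+2w(t))/\sqrt t$. Since $1/\theta+1/2=(p-1)/p$, this holds for all $t\ge A_ph_k$. Here $h_k\ge1$ is the $k$-th term of $H_p$, and $A_p\ge1$ depends only on $p$.

Suppose $n\ge8A_pLH_p$. The largest size is at least $Kt_0\ge n/(8L)\ge A_ph_k$, so every arm passes at some size. The number of pulls is at most
$$L\sum_k\max\{t_0,2A_ph_k\}\le n/4+2A_pLH_p\le n/2.$$
This proves the bound with $H_p$. ∎

**Proof of part 3.** Fix $\Delta$ and $\sigma$ with $s^2=\sigma^2+\Delta^2\le1$. Let $\bar s=\Delta^{2/(2+\theta)}\in[\Delta,1]$ and $\bar\sigma^2=\bar s^2-\Delta^2$. Then
$$\bar s^2/\Delta^2=\bar s^{-\theta}=\Delta^{-p/(p-1)}.$$
Let $P$ consist of $K-1$ copies of $(\Delta,s,s^{-\theta})$ and one entry $(\Delta,\bar s,\bar s^{-\theta})$. By (1), $H_\star(P)\ge(K-1)g$, where $g=\max\{s^2/\Delta^2,\Delta^{-p/(p-1)}\}$.

The lower bound instances for $P$ lie in $\mathcal M_p$, and on each of them
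$$\sum_kf(\Delta_k,\sigma_k)\le F:=Kf(\Delta,\sigma)+2f(\Delta,\bar\sigma).$$
For small $\epsilon$, the budget $n=\lceil(F+1)\log(1/\epsilon)\rceil$ satisfies $n\ge F\log(nK/\epsilon)$. Theorem 3 then gives $n\ge\ell\,((K-1)g-20K)/40$. Letting $\epsilon\to0$ yields $F+1\ge((K-1)g-20K)/40$. Dividing by $K$ and letting $K\to\infty$ yields $f(\Delta,\sigma)\ge g/40-1/2$, which implies the claim. ∎

### Overheads: Theorem 5

The *constant instance* with values $x_1,\dots,x_K>0$ is the one with $Y_k\equiv x_k$. It has $H_\star=K$. The next lemma constrains how an algorithm can spread its pulls over such an instance.

**Lemma 9.** *Suppose a family of algorithms has overhead $\rho$. Let $h=n/(\rho\ell)\ge16K$, and let $0<x_k\le2/h$ for all $k$. Then on the constant instance*
$$\mathbb E[T_i]\ge\frac n{16\rho W_i},\qquad\text{where }W_i=\sum_{k=1}^K\min\Big\{1,\frac{x_i^2}{x_k^2}\Big\}.$$

*Proof.* Let $q=8W_i/h\le1/2$. Modify arm $i$ so that $Y_i=x_i$ with probability $1-q$, and $Y_i=-(2-q)x_i/q$ otherwise. The rewards stay in $[0,1]$, since $2x_i/q\le x_ih/4\le1/2$. The new $Y_i$ has mean $-x_i$ and second moment $(4/q-3)x_i^2$.

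All other arms have $s_j^2/\Delta_j^2=1$. So in the modified instance,
$$\psi_k\le1+\frac4q\min\Big\{1,\frac{x_i^2}{x_k^2}\Big\}\quad\text{for all }k.$$
Hence $H_\star\le K+4W_i/q=K+h/2\le h$. The algorithm is therefore $\epsilon$-correct on both instances. Lemma 8 gives $\mathbb E[T_i]\ge\ell/(2q)=n/(16\rho W_i)$. ∎

For an index policy and $t\ge1$, let $\beta_x(t)$ be the largest value of $\phi$ on the sequences consisting of $0,1,\dots,t-1$ copies of $b+x$. It is nondecreasing in $t$. On a constant instance the counts $T_k$ of an index policy are deterministic.

**Lemma 10.** *Run an index policy on a constant instance. If $k\ne l$, $T_k\ge t$ and $T_l<t'$, then $\beta_{x_k}(t)\le\beta_{x_l}(t')$. The inequality is strict if $l<k$.*

*Proof.* One of the first $t$ pulls of arm $k$ was made when its index was $\beta_{x_k}(t)$. At that moment arm $l$ had fewer than $t'$ rewards, so its index was at most $\beta_{x_l}(t')$. The pulled arm has the smallest index, and ties go to the smaller label. ∎

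**Proof of Theorem 5.** Write $r=32\rho$ and $\lambda=\sqrt K$. Each lower bound uses finitely many budgets and values. We take the budgets large enough, and then $x>0$ small enough, for Lemma 9 to apply to all of them.

Suppose exactly $m$ arms have value at most $x_i$, and all others have value at least $\lambda x_i$. Then $W_i\le m+1\le2m$, so
$$\mathbb E[T_i]\ge\frac n{rm}.\tag{7}$$

**Step 1: Arbitrary algorithms.** Take $x_k=kx$. Then $W_i\le i+i^2\sum_{k>i}k^{-2}\le2i$. Lemma 9 gives $n\ge\sum_in/(ri)$. Hence $r\ge\omega_K\ge\log K$.

**Step 2: Index policies.** Fix $n$, and let $u=\lceil n/r\rceil$ and $v=\lfloor n/(K-1)\rfloor+1$. Run the policy on the values $(x,\lambda x,\dots,\lambda x)$. By (7), $T_1\ge u$. Some other arm receives fewer than $v$ pulls. Lemma 10 gives
$$\beta_x(u)\le\beta_{\lambda x}(v).\tag{8}$$

Let $m=\lfloor r\rfloor+1$. If $m\ge K$, then $r\ge K-1$ and we are done. Otherwise give value $x$ to the first $m$ arms, $\lambda x$ to arm $m+1$, and $\lambda^2x$ to the rest. Since $mu>n$, one of the first $m$ arms receives fewer than $u$ pulls.

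If $T_{m+1}\ge v$, Lemma 10 gives $\beta_{\lambda x}(v)<\beta_x(u)$, contradicting (8). So $T_{m+1}\le n/(K-1)$. By (7), $T_{m+1}\ge n/(r(m+1))$. Therefore $r(r+2)\ge K-1$, that is, $r\ge\sqrt K-1$.

**Step 3: Horizon-free index policies.** Suppose $r\le(K-2)/2$. For a large integer $v$, use the budget $n_v=(K-1)v-1$. Then $n_v\ge2rv$ and $\lfloor n_v/(K-1)\rfloor+1=v$. So (8) implies
$$\beta_x(2v)\le\beta_{\lambda x}(v)$$
for all small $x$.

The function $\beta$ is now the same for all budgets, so these inequalities can be chained. Choose $J$ with $2^J\ge K$. Then
$$\beta_x(2^Jv)\le\beta_{\lambda x}(2^{J-1}v)\le\dots\le\beta_{\lambda^Jx}(v).\tag{9}$$
Run the policy with budget $n_v$ on the values $(x,\lambda^Jx,\lambda^{J+1}x,\dots,\lambda^{J+1}x)$. We have $T_1\le n_v<2^Jv$. By (7), $T_2\ge n_v/(2r)\ge v$. Lemma 10 gives $\beta_{\lambda^Jx}(v)<\beta_x(2^Jv)$, contradicting (9). Hence $r>(K-2)/2$.

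**Step 4: The bounds are attained.** For $\epsilon\le1/(4K)$ we have $L=O(\ell)$. Theorem 2 then gives overhead $O(\log K)$.

For index policies, let $d=\lceil\sqrt K\rceil$. Use the schedule
$$t_m=t^+:=\Big\lfloor\frac n{2Ld}\Big\rfloor\ \ (m\le d),\qquad t_m=t^-:=\Big\lfloor\frac n{2LK}\Big\rfloor\ \ (m>d).$$
It uses at most $n$ pulls. Since $\psi_{(m)}\le H_\star/m$ and $K/d\le d$, it meets the condition of Theorem 2 when $n\ge290LdH_\star$.

Give arm $k$ the index $-\infty$ until it has $Lt^-$ rewards, then $Z_k(t^-)$ until it has $Lt^+$ rewards, and $+\infty$ afterwards. This policy first brings all arms to $Lt^-$ rewards. It then brings them to $Lt^+$ rewards one at a time, in increasing order of $(Z_k(t^-),k)$. Within $n$ pulls it collects every reward that EVE uses, so it can output EVE's answer. Its overhead is $O(\sqrt K)$.

Finally, round-robin sampling is the horizon-free policy whose index is the number of rewards. It collects the rewards for the constant schedule $t_m=\lfloor n/(LK)\rfloor$. That schedule is $\epsilon$-correct when $n\ge145LKH_\star$, so the overhead is $O(K)$. ∎

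### The confidence parameter: Proposition 1

*Proof.* For large $n$, such a family would have error at most $nK\exp(-n/(\rho H_\star))$ on each instance. Let arms $2,\dots,K$ be the constant $1$, and let $0<q\le1/8$. Let $Y_1$ take the values $q/4$ and $-1/2$. The latter has probability $q$ under $\nu$ and $q^2$ under $\nu'$.

Under $\nu$, $\mathbb EY_1<0$. Under $\nu'$, $\mathbb EY_1\ge q/8$ and $\mathbb EY_1^2\le5q^2/16$, so $H_\star(\nu')\le20K$. Also $\mathrm{KL}(\nu_1,\nu_1')\le q\log(1/q)$.

Let $A$ be the event that arm 1 is declared below the threshold. By the divergence formula in the proof of Lemma 8 and the data processing inequality,
$$nq\log(1/q)\ge\mathbb P_\nu(A)\log\frac1{\mathbb P_{\nu'}(A)}-\log2.$$
As $n\to\infty$, $\mathbb P_\nu(A)\to1$ and $\mathbb P_{\nu'}(A)\le nKe^{-n/(20K\rho)}$. Hence $q\log(1/q)\ge1/(20K\rho)$, which is false for small $q$. ∎

## References

- S. Agrawal, S. Juneja, P. Glynn. Optimal δ-correct best-arm selection for heavy-tailed distributions. ALT, 2020.
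- J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.
- R. R. Bahadur, L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.
- K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- S. Chen, T. Lin, I. King, M. R. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. NIPS, 2014.
- L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.
- T. N. Do, H. D. Nguyen. Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.
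- V. Gabillon, M. Ghavamzadeh, A. Lazaric, S. Bubeck. Multi-bandit best arm identification. NIPS, 2011.
- G. Genalti, A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
- A. Gore, S. Kalyanakrishnan. Local indices are not enough: synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.
- H. Hadiji, G. Stoltz. Adaptation to the range in K-armed bandits. *JMLR*, 2023.
- A. Kagrecha, J. Nair, K. Jagannathan. Statistically robust, risk-averse best arm identification in multi-armed bandits. arXiv:2008.13629, 2020.
- J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.
- A. Lalitha, K. Kalantari, Y. Ma, A. Deoras, B. Kveton. Fixed-budget best-arm identification with heterogeneous reward variances. UAI, 2023.
- T. Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. NIPS, 2017.
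- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Locatelli, M. Gutzeit, A. Carpentier. An optimal algorithm for the thresholding bandit problem. ICML, 2016.
- P. Lu, C. Tao, X. Zhang. Variance-dependent best arm identification. UAI, 2021.
- S. Mukherjee, N. K. Purushothama, N. Sudarsanam, B. Ravindran. Thresholding bandits with augmented UCB. IJCAI, 2017.
- A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- R. Ouhamma, R. Degenne, P. Gaillard, V. Perchet. Online sign identification: minimization of the number of errors in thresholding bandits. NeurIPS, 2021.
- J. Zhong, Y. Huang, J. Liu. Asynchronous parallel empirical variance guided algorithms for the thresholding bandit problem. arXiv:1704.04567, 2017.
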